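# EXACT RESIDUAL BOUNDS FOR NEWTON-LIKE OPERATORS ON INVARIANT CONVEX SETS

Claude

*Autonomous unpublished manuscript*

We determine the smallest residual that can be guaranteed, over all Banach spaces, when a Newton-like operator with a given modulus of continuity maps a convex set of diameter at most one into itself. For every modulus it is the infimum of a capacity over unavoidable sets of words. For normalised concave moduli we decide when this infimum equals an explicit integral. For Hölder exponent $p\in(0,1)$ the best constant $c_p$ satisfies $\log((1-p)/c_p)\asymp p^2$.

## 1. INTRODUCTION

Let $E_1,E_2$ be real Banach spaces, let $E_3\subset E_1$ be convex, and let $F,Q\colon E_3\to E_2$, where only $F$ is assumed Fréchet differentiable. The equation

$$F(x)+Q(x)=0 \tag{1}$$

is commonly treated by the Newton-like iteration

$$x_{n+1}=x_n-A(x_n)^{-1}(F(x_n)+Q(x_n)),\qquad n\geqslant0, \tag{2}$$

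in which $A(x)$ is an invertible approximation to $F'(x)$. Its convergence is well understood when $Q$ has a small Lipschitz constant [6]. At the end of [1], Argyros proposes to extend his sharp error bounds to every $Q$ with

$$\|A(x_0)^{-1}(Q(x)-Q(y))\|\leqslant w_1(\|x-y\|), \tag{3}$$

where $w_1$ is nondecreasing and $w_1(0)=0$. We ask how much any method can achieve under such a hypothesis.

A solution cannot be guaranteed. If $w_1(t)=ht^p$ with $0<p<1$, equation (1) may be unsolvable with $F=I$, however small $h$ and the initial residual are (see the end of Section 2). What can still be bounded is the residual $\|x-T(x)\|$, where

$$T(x)=x-A(x_0)^{-1}(F(x)+Q(x)). \tag{4}$$

If $\|A(x_0)^{-1}F'(x)-I\|\leqslant k$ on $E_3$, then $T$ has modulus of continuity $kt+w_1(t)$. When $T$ maps $E_3$ into itself, the infimum of the residual is called its minimal displacement.

For a Lipschitz constant $k\geqslant1$, Goebel [8] showed that the minimal displacement is at most $1-1/k$ times the diameter, which is sharp. Diakonikolas [7] approached this bound by Halpern iterations, and Bravo, Cominetti and Lee [5] attained it asymptotically. For the modulus $ht^p$, the work of Kirk [10] gives the bound $h^{1/(1-p)}$. Barroso [2] constructed Hölder maps with positive minimal displacement on the ball of every infinite-dimensional Banach space. We know of no published exact result for general moduli.

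Here we give an exact variational formula for the worst case, valid for every modulus. Each unavoidable set of words yields a finite method which averages Newton-like steps, and a single equation shows that nothing beats this family of methods. The simplest such sets give an integral bound, equal to $1-p$ in the Hölder case. Among normalised concave moduli, that bound turns out to be exact only for truncated affine ones. For Hölder moduli we find the order of its relative error.

Our extremal equation builds on the nested transport metrics of [3, 4]. Unavoidable sets are classical, as the sets which meet every cycle of a de Bruijn graph [13]. The main new step is that nested transport plans can always be encoded by such a set.

## 2. SHARPNESS RESULTS

Let $\mathcal N$ be the class of nondecreasing subadditive functions $\omega\colon[0,\infty)\to[0,1]$ which vanish exactly at $0$. Continuity is not required.

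This class covers all moduli of self-maps of convex sets of diameter at most one. Indeed, the function $\sup\{\|T(x)-T(y)\|:\|x-y\|\leqslant t\}$ is nondecreasing, subadditive and at most $1$. So a nondecreasing modulus may be replaced by its largest minorant with these three properties. That minorant lies in $\mathcal N$ unless it is zero, in which case $T$ is constant.

An *alphabet* is a finite set $\Sigma$ with a probability $P$ that is positive on each letter. For a word $u$, let $|u|$ be its length and $P(u)$ the product of the probabilities of its letters. If $u\ne\emptyset$, let $u'$ be $u$ without its first letter. A *factor* is a block of consecutive letters. A set $C\subset\Sigma^N$, $N\geqslant1$, is *unavoidable* if every infinite sequence of letters has a factor in $C$.

Given such a set and $\omega\in\mathcal N$, define by decreasing length

$$V(u)=\mathbf 1_C(u)\quad(|u|=N),\qquad d(u)=\sum_{a\in\Sigma}P(a)V(ua),\quad V(u)=\omega(d(u))\quad(|u|<N). \tag{5}$$

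Put

$$\operatorname{cap}(C)=d(\emptyset),\qquad \Delta(\omega)=\inf\operatorname{cap}(C),$$

the infimum being over all alphabets, all $N$ and all unavoidable $C\subset\Sigma^N$. For $\omega(t)=\min\{t,1\}$, the capacity is just $P(C)$.

Finally, for $x_0\in E_3$ consider the scheme

$$z_u=\sum_{a\in\Sigma}P(a)y_{ua},\quad y_u=T(z_u)\quad(|u|<N),\qquad
y_u=\begin{cases}x_0,&u\in C,\\ y_{u'},&u\in\Sigma^N\setminus C.\end{cases} \tag{6}$$

Our main result is the following.

**THEOREM.** *Let $\omega\in\mathcal N$ and let $T$ be given by (4). Assume:*

(i) *$E_3$ is convex, contains $x_0$, has diameter at most $1$, and $T(E_3)\subset E_3$;*

(ii) *$\|T(x)-T(y)\|\leqslant\omega(\|x-y\|)$ for all $x,y\in E_3$.*

*Then:*

(a) *For every unavoidable $C$, scheme (6) is explicit, remains in $E_3$, uses finitely many evaluations of $T$, and gives $\|z_\emptyset-T(z_\emptyset)\|\leqslant\operatorname{cap}(C)$. Hence*
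$$\inf_{x\in E_3}\|x-T(x)\|\leqslant\Delta(\omega).$$

(b) *This bound is attained. There is an equation (1) with $E_1=E_2$ and $F=A(x_0)=I$ which satisfies (i), (ii) and has $\|x-T(x)\|\geqslant\Delta(\omega)$ for all $x\in E_3$. If $\omega$ is continuous, $E_3$ can be taken closed.*

(c) *If $\omega$ is concave and $\omega(1)=1$, then*
$$\Delta(\omega)\leqslant\Phi(\omega):=\int_0^1\Bigl(1-\frac{t\,\omega'(t)}{\omega(t)}\Bigr)dt.$$
*Equality holds if and only if $\omega(t)=\min\{\delta+kt,1\}$ for all $t>0$, with some $0\leqslant\delta\leqslant1$ and $k>0$.*

(d) *Let $0<p<1$ and $c_p=\Delta(\min\{t^p,1\})$. Then $c_p$ is the least constant such that every self-map with modulus $ht^p$ of a nonempty bounded convex subset of a Banach space has minimal displacement at most $c_ph^{1/(1-p)}$. Moreover,*
$$(1-p)\max\{e^{-30p^2},e^{-1}\}\leqslant c_p\leqslant(1-p)\Bigl(1-\frac{p^2}{20000}\Bigr). \tag{7}$$

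**PROOF: (a)** On the words of length $N-1$, draw an edge from $u$ to $(ua)'$ whenever $ua\notin C$. By (6), $z_u$ is a convex combination of $x_0$ and the points $T(z_v)$ for the successors $v$ of $u$. A cycle in this graph would give a periodic sequence with no factor in $C$. So the graph is acyclic, and these $z_u$ can be computed one after another. The remaining points are then computed by decreasing length. All lie in $E_3$ by (i).

We claim that $\|y_u-y_{u'}\|\leqslant V(u)$ for $u\neq\emptyset$. For $|u|=N$ this follows from (i) and (6). If $0<|u|<N$ and the claim holds for longer words, then

$$\|z_u-z_{u'}\|\leqslant\sum_aP(a)\|y_{ua}-y_{u'a}\|\leqslant d(u),$$

and (ii) gives the claim for $u$. Therefore

$$\|z_\emptyset-T(z_\emptyset)\|\leqslant\sum_aP(a)\|y_a-y_\emptyset\|\leqslant d(\emptyset).$$

**(b)** *The equation.* Let $X_0=\{*\}$. Given a metric space $(X_n,\rho)$ with $\rho\leqslant1$, let $K_n$ be the set of finitely supported probability measures on $X_n$. For $x,y\in K_n$ let $W(x,y)$ be the least expected value of $\rho$ over all couplings of $x$ and $y$. Put $X_{n+1}=\{*\}\sqcup K_n$, with

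$$\rho(*,x)=1,\qquad\rho(x,y)=\omega(W(x,y))\qquad(x,y\in K_n).$$

This is a metric because $\omega\in\mathcal N$. By induction, $X_n\subset X_{n+1}$ and $K_n\subset K_{n+1}$ isometrically. Thus $K=\bigcup K_n$ consists of all finitely supported probability measures on $X=\bigcup X_n=\{*\}\sqcup K$.

Let $\mathcal F$ be the set of $1$-Lipschitz real functions on $X$ vanishing at $*$. The Kantorovich–Rubinstein theorem [14, Theorem 1.14] states that

$$W(x,y)=\sup_{f\in\mathcal F}\Bigl|\int f\,dx-\int f\,dy\Bigr|.$$

So $x\mapsto(\int f\,dx)_f$ identifies $K$, affinely and isometrically, with a convex subset $E_3$ of $E_1=\ell_\infty(\mathcal F)$. Let $T(x)$ be the unit mass at the point $x\in X$, and put $Q=-T$. Then (i) holds, and (ii) holds with equality.

*The unavoidable set attached to a point.* Fix $x\in K$ and choose $N$ with $x\in X_N$. For $z\in K$ let $\mu_z$ be the measure $z$ itself, and let $\mu_*$ be the unit mass at $*$. If $z\in X_n$ and $n\geqslant1$, then $\mu_z$ is supported in $X_{n-1}$.

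For the moment take letters from $[0,1)$, with Lebesgue measure. We define $Z(u)\in X$ for $|u|\leqslant N$ by increasing length, starting with $Z(\emptyset)=x$. For each $u$ with $|u|<N$, choose $a\mapsto Z(ua)$ to be a step function on half-open intervals with law $\mu_{Z(u)}$. If $u\ne\emptyset$, we require in addition that

$$a\mapsto(Z(ua),Z(u'a))\ \text{ be an optimal coupling of }\mu_{Z(u)}\text{ and }\mu_{Z(u')}. \tag{8}$$

This is possible: $a\mapsto Z(u'a)$ has already been chosen with law $\mu_{Z(u')}$, and we subdivide its level sets according to an optimal plan.

Make the choice depend only on $Z(u)$ and the function $a\mapsto Z(u'a)$. By induction only finitely many step functions occur. The intervals of their common refinement form a finite alphabet $\Sigma$, on whose words $Z$ is well defined. Since $Z(u)\in X_{N-|u|}$, we have $Z(u)=*$ whenever $|u|=N$.

Call $u\neq\emptyset$ *terminal* if exactly one of $Z(u)$, $Z(u')$ equals $*$. Let $C$ consist of the words of length $N$ with a terminal prefix, possibly the whole word.

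To see that $C$ is unavoidable, take the first $N$ letters of any infinite sequence and delete them one at a time from the left. The value of $Z$ starts at $*$ and ends at $x$, so we meet a terminal word. The $N$ letters of the sequence beginning at that position form a word of $C$.

*Comparison.* We claim that

$$V(u)\leqslant\rho(Z(u),Z(u')) \tag{9}$$

for every nonempty $u$ with no terminal proper prefix. We use induction on decreasing length and distinguish three cases.

- If $u$ is terminal, the right side is $1$.
- If $Z(u)=Z(u')$, then by (8) the same equality holds for all extensions of $u$. None of them lies in $C$, so $V(u)=0$.
- Otherwise $Z(u),Z(u')\in K$, and so $|u|<N$. By (8) and the induction hypothesis,
$$W(Z(u),Z(u'))=\sum_aP(a)\rho(Z(ua),Z(u'a))\geqslant d(u).$$
Applying $\omega$ gives (9).

There is only one coupling of $x$ with the unit mass $T(x)$. Hence

$$\|x-T(x)\|=\sum_aP(a)\rho(Z(a),x)\geqslant\operatorname{cap}(C)\geqslant\Delta(\omega).$$

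If $\omega$ is continuous, $T$ extends to the closure of $E_3$, and this inequality persists, as do (i) and (ii).

**(c)** *A family of unavoidable sets.* Fix $0<\beta\leqslant\gamma\leqslant1$ and an integer $m\geqslant1$, and put $\theta=\gamma-\beta$. Take as letters the points $0<b_1<\dots<b_n=1$ of a partition containing $\beta$ and $\gamma$, with $P(b_i)=b_i-b_{i-1}$ and $b_0=0$. Thus $P\{a\leqslant b\}=b$ for each letter $b$.

Letters in $(0,\beta]$ are *low*, and letters in $(\beta,\gamma]$ are *marks*. An occurrence of a mark is *final* if the next $m$ letters are low. Let $L$ consist of the infinite sequences of the following types, where $b$ denotes the first letter:

- I. $b$ is not a mark, and no letter exceeds $b$.
- II. $b$ is a final mark, no letter exceeds $\gamma$, and no final mark exceeds $b$.
- III. $b$ is a mark, no letter exceeds $b$, and no mark is final.

Every sequence has a tail in $L$. If its largest letter is a mark and it has final marks, start at the largest final mark. Otherwise start at the largest letter. Hence the prefixes of length $N$ of members of $L$ form an unavoidable set $C_N$.

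Call a word *admissible* if it is a prefix of a member of $L$. The quantities (5) for $C_N$ are nonincreasing in $N$. In the upper estimates below, $V$ and $d$ denote their limits, and $\omega(0)$ is read as $\omega(0+)$. Then $V$ vanishes on inadmissible words, and

$$d(u)=\sum_aP(a)V(ua),\qquad V(u)\leqslant\omega(d(u)),\qquad\Delta(\omega)\leqslant\sum_bP(b)V(b). \tag{10}$$

Let $r(b)$ be the largest $t\in[0,1]$ with $t\leqslant b\,\omega(t)$. The substitution $b=t/\omega(t)$ gives

$$\int_0^1\omega(r(b))\,db=\Phi(\omega).$$

Here any $b$ below $\lim_{t\downarrow0}t/\omega(t)$ contributes zero.

Suppose $b$ is not a mark. The supremum $s$ of $d$ over admissible words beginning with $b$ satisfies $s\leqslant b\,\omega(s)$. Therefore

$$V(b)\leqslant\omega(r(b)). \tag{11}$$

Taking $\beta=\gamma$ and refining the partition in (10) proves $\Delta(\omega)\leqslant\Phi(\omega)$.

Now let $b$ be a mark. Put $\xi_1=\theta$, $\xi_{j+1}=\theta+\omega(\xi_j)$ and $\eta=\omega(\xi_m)$. If an admissible word $u$ begins with $b$ and has no admissible continuation by $j$ low letters, then $d(u)\leqslant\xi_j$, by induction on $j$. For $j=m$ this gives $V(u)\leqslant\eta$.

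For $0\leqslant j<m$, let $d_j$ be the maximum of $d$ over the words consisting of $b$ followed by $j$ low letters. Let $d_m$ be its supremum over all admissible words which begin with $b$ followed by $m$ low letters. Then $V(b)\leqslant\omega(d_0)$, and

$$d_m\leqslant b\,\omega(d_m)+(\gamma-b)\eta,\qquad d_j\leqslant\beta\,\omega(d_{j+1})+(b-\beta)\eta\quad(0\leqslant j<m). \tag{12}$$

For the first inequality, the sequence is of type II, so a new mark exceeding $b$ cannot be final. For the second, a new mark forces type III, so it is at most $b$ and cannot be final.

*Strict inequality.* Suppose $\omega$ is not of the stated form, and let $\omega'$ denote the right derivative. There is $t_0\in(0,1)$ such that $\omega(t_0)<1$ and $\omega$ is not affine on $(0,t_0]$. By concavity,

$$\omega'(t_0)>0,\qquad\omega(t_0)-t_0\omega'(t_0)>\omega(0+). \tag{13}$$

In particular $t/\omega(t)$ increases strictly on $[t_0,1]$. Take $m=1$, $\beta=t_0/\omega(t_0)<1$ and a small $\theta>0$.

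For a mark $b$ write $r=r(b)$ and $k=\omega'(r)$. Then $r=b\,\omega(r)$ and $bk<1$. Insert the tangent bound $\omega(t)\leqslant\omega(r)+k(t-r)$ in (12). This gives $d_1-r\leqslant(\gamma-b)\eta/(1-bk)$, and then

$$V(b)-\omega(r)\leqslant k\Bigl[\frac{\beta k\eta}{1-bk}(\gamma-b)-(\omega(r)-\eta)(b-\beta)\Bigr].$$

As $\theta\downarrow0$ we have $r\to t_0$ and $k\to k_0:=\omega'(t_0)$ uniformly in $b$, while $\eta\to\omega(0+)$. The integral of the right side over $(\beta,\gamma]$ is therefore

$$\frac{k_0\theta^2}{2}\Bigl[\frac{\omega(0+)}{1-\beta k_0}-\omega(t_0)+o(1)\Bigr].$$

By (13) this is negative for small $\theta$. Fix such a $\theta$, use (11) for the other letters, and refine the partition in (10). We obtain $\Delta(\omega)<\Phi(\omega)$.

*Equality.* Let $\omega(t)=\min\{\delta+kt,1\}$ for $t>0$. With $0\log0=0$, integration gives

$$k\,\Phi(\omega)=k-1+\delta-\delta\log\delta. \tag{14}$$

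Let $C$ be any unavoidable set, with $V$ as in (5). We combine a count of Golod–Shafarevich type [9] with a factorisation of Lyndon type [12].

Give each word the weight $\pi(u)=k^{|u|}P(u)$. Let $\Lambda$ be the set of nonempty words all of whose nonempty prefixes satisfy $0<V<1$. Let $S$ be the set of nonempty words with $V=1$ whose nonempty proper prefixes lie in $\Lambda$. For $u\in\Lambda$,

$$\pi(u)V(u)=\delta\pi(u)+\sum_a\pi(ua)V(ua).$$

Expanding repeatedly, we get

$$k\operatorname{cap}(C)=\delta\pi(\Lambda)+\pi(S). \tag{15}$$

Every word of $C$ has a prefix in $S$. By König's lemma, the set $H$ of words with no factor in $S$, including $\emptyset$, is finite. If $u\in H$, then $ua$ is either a nonempty word of $H$, or a word of $H$ followed by a word of $S$. So $k\pi(H)\leqslant\pi(H)-1+\pi(H)\pi(S)$, that is,

$$\pi(S)\geqslant k-1+1/\pi(H). \tag{16}$$

Each letter $a$ lies in $\Lambda\cup S$, because $a^N\in C$. Hence a nonempty $u\in H$ has a longest suffix $v\in\Lambda$. Let $\ell(u)$ be the greatest number of letters that can be appended to $u$ without leaving $H$. Since nonempty proper prefixes of words of $S$ lie in $\Lambda$, we have $\ell(u)=\ell(v)$.

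Removing such suffixes repeatedly gives $u=v_1\cdots v_n$ with $v_j\in\Lambda$. The numbers $\ell(v_j)=\ell(v_1\cdots v_j)$ decrease strictly. So the $v_j$ are distinct, and $u$ is determined by the set $\{v_1,\dots,v_n\}$. Consequently

$$\pi(H)\leqslant\prod_{v\in\Lambda}(1+\pi(v))\leqslant e^{\pi(\Lambda)}.$$

Now (14)–(16) give

$$k\operatorname{cap}(C)\geqslant k-1+\inf_{s\geqslant0}(\delta s+e^{-s})=k\,\Phi(\omega).$$

**(d)** By scaling, let $h=1$. Replacing an invariant convex set of diameter $D$ by the convex hull of its image gives an invariant convex set of diameter at most $D^p$. Repeating this, we find one of diameter at most $D_1$, for any prescribed $D_1>1$. Rescaling by $1/D_1$ and applying (a) bounds the minimal displacement by $D_1c_p$. Let $D_1\downarrow1$. By (b), no smaller constant is possible.

*The upper bound in (7).* Here $r(b)=b^{1/(1-p)}$ and $\Phi=1-p$. In the construction of (c) take

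$$\gamma=1,\qquad\theta=\lambda(1-p),\qquad\lambda=1/50,$$

and let $m$ be least with $\nu:=p^m\leqslant1/2$. Then $\nu>p/2$ and $(m-1)(1-p)<\log2$, so $m\theta<1/25$.

For $1/2\leqslant q\leqslant1$, the derivative of $t^q$ is at least $1$ on $(0,1/4]$. Induction therefore gives $\xi_j\leqslant(j\theta)^{p^{j-1}}$ for $j\leqslant m$. By convexity in $\nu\in[0,1/2]$,

$$\eta\leqslant25^{-\nu}\leqslant1-\kappa,\qquad\kappa:=8\nu/5.$$

For a mark $b$ put $s=1-b$. Using $t^p\leqslant1-p(1-t)$ in (12), we find

$$1-d_m\geqslant\frac{s\kappa}{1-\beta p},\qquad1-d_j\geqslant s+(\theta-s)\kappa+\beta p(1-d_{j+1}).$$

Put $\zeta=(\beta p)^m\leqslant\nu$. We have $1-\beta p=(1-p)(1+\lambda p)$, and $1-r(b)\leqslant s/(1-p)$ by Bernoulli's inequality. Solving the recursion gives

$$r(b)-d_0\geqslant\frac{(\theta-s)\kappa(1-\zeta)-s[\zeta(1-\kappa)+\lambda p]}{(1-p)(1+\lambda p)}.$$

The tangent to $t^p$ at $r(b)$ shows that $\omega(r(b))-V(b)\geqslant(p/b)(r(b)-d_0)$, where $1\leqslant1/b\leqslant1/(1-\lambda)$. Using (10) and (11) and refining the partition, we obtain

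$$1-p-c_p\geqslant\frac{\lambda^2p(1-p)}{2(1+\lambda p)}\Bigl[\kappa(1-\zeta)-\frac{\zeta(1-\kappa)+\lambda p}{1-\lambda}\Bigr].$$

The bracket is at least

$$\kappa-\zeta-\frac{\zeta+p}{49}\geqslant\Bigl(\frac35-\frac3{49}\Bigr)\nu>0.26\,p.$$

The factor before it is at least $p(1-p)/5100$. This proves the upper bound.

*The lower bound $(1-p)/e$.* Put

$$\sigma=\max_{0\leqslant t\leqslant1}(t^p-t)=(1-p)p^{p/(1-p)}\geqslant(1-p)/e,$$

and let $t_*$ be the maximiser. On the space of null sequences with the supremum norm, consider the shift (compare [2, Example 3.2])

$$T_0(x)=(1,|x_1|^p,|x_2|^p,\dots). \tag{17}$$

It has modulus $t^p$ and preserves $\{x:0\leqslant x_j\leqslant1\text{ for all }j\}$. Suppose $\|x-T_0(x)\|<\sigma$. Then $x_1>1-\sigma\geqslant t_*$, and $x_j\geqslant t_*$ implies $x_{j+1}>t_*^p-\sigma=t_*$. This is impossible for a null sequence. Hence $c_p\geqslant\sigma$, which also settles the lower bound in (7) for $p\geqslant1/2$.

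*The lower bound for $p\leqslant1/2$.* Now $\sigma\geqslant1/4$. Let $C\subset\Sigma^N$ be unavoidable, with $V,d$ as in (5). We may assume $N\geqslant4$, since appending all possible letters to the words of $C$ does not change the capacity. We first prove:

$(\dagger)$ *If $B\subset\Sigma^4$ is invariant under cyclic rotation and $P(B)\geqslant\varepsilon>0$, then $V(u)>\varepsilon/16$ for some $u\in B$.*

Suppose not. Put $t=(p\varepsilon/4)^{1/(1-p)}$. On $B$ we then have

$$V\leqslant\varepsilon/16\leqslant\sigma(\varepsilon/4)^{p/(1-p)}=t^p-4t/\varepsilon. \tag{18}$$

As long as some $v\in\Sigma^3$ satisfies $0<P\{a:va\in B\}<\varepsilon/4$, delete these words $va$ and their rotations from $B$. Each $v$ is used at most once and removes probability less than $\varepsilon P(v)$. So a nonempty invariant set remains, which we again call $B$. The last three letters of any of its words begin a rotation of that word. They can therefore be continued within $B$ by a set of letters of probability at least $\varepsilon/4$.

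For a word $u$, let $J(u)$ be the sum of $V(v)$ over its suffixes $v$ with $4\leqslant|v|\leqslant N$. This is a nonlinear form of Li's team of gamblers [11]. For $u\in B$ we have $J(u)\leqslant t^p$.

Suppose $J(u)\leqslant t^p$ and $u$ ends with a word of $B$. Summing over its suffixes with $4\leqslant|v|<N$, we get

$$\sum_aP(a)\sum_vV(va)=\sum_vV(v)^{1/p}\leqslant J(u)^{1/p}\leqslant t.$$

So some letter $a$ for which $ua$ ends with a word of $B$ satisfies $\sum_vV(va)\leqslant4t/\varepsilon$. By (18), $J(ua)\leqslant t^p$. Continuing, we obtain an infinite sequence along which $J\leqslant t^p<1$. It has no factor in $C$, a contradiction. This proves $(\dagger)$.

For letters $a,b$ put $\varphi(a,b)=\max\{d(ab),d(ba)\}$. Fix $\tau\geqslant0$, let $G=\{\varphi\leqslant\tau\}\subset\Sigma^2$, and suppose $g=P(G)>0$. Let $B$ consist of the four-letter words whose four cyclically adjacent pairs lie in $G$. Since $G$ is symmetric, two applications of the Cauchy–Schwarz inequality give $P(B)\geqslant g^4$.

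By $(\dagger)$, the words of $B$ all of whose rotations have $V\leqslant g^4/32$ have total probability less than $g^4/2$. Hence the words of $B$ with $V>g^4/32$ have total probability at least $g^4/8$. As $V\geqslant d$ on words of length three,

$$\tau g\geqslant\sum_{ab\in G}P(ab)d(ab)\geqslant\sum_{u\in B}P(u)V(u)\geqslant g^8/256.$$

Thus $P\{\varphi\leqslant\tau\}\leqslant(256\tau)^{1/7}$ for all $\tau\geqslant0$. It follows that $\varphi>0$ and

$$\sum_{a,b}P(ab)\varphi(a,b)^{-1/14}\leqslant2\cdot256^{1/14}<3. \tag{19}$$

Let $O(a)=\{b:d(ab)\geqslant d(ba)\}$ and $q(a)=P(O(a))>0$. For any two letters, $b\in O(a)$ or $a\in O(b)$. As in Landau's condition for tournament scores, this gives

$$\sum_{a\in Y}P(a)q(a)\geqslant P(Y)^2/2\qquad(Y\subset\Sigma).$$

Let $q^*$ be the increasing rearrangement of $q$ on $(0,1]$. Then $\int_0^y(s-q^*(s))\,ds\leqslant0$ at each right endpoint $y$ of a step of $q^*$. The function $1/q^*$ is a nonnegative combination of the indicators of these intervals $(0,y]$. Therefore

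$$\int_0^1\log\frac{s}{q^*(s)}\,ds\leqslant\int_0^1\frac{s-q^*(s)}{q^*(s)}\,ds\leqslant0.$$

Let $\mathbb E$ denote expectation when $a$ has law $P$ and $b$ has law $P$ conditioned on $O(a)$. We have just shown that $\mathbb E\log q\geqslant-1$. By Jensen's inequality and (19),

$$\mathbb E\log(q\varphi^{-1/14})\leqslant\log\mathbb E(q\varphi^{-1/14})<\log3.$$

Hence $\mathbb E\log\varphi>-14(1+\log3)>-30$. Finally, $d(a)\geqslant q(a)\,\mathbb E(\varphi^p\mid a)$. Two more uses of Jensen's inequality give

$$\log\operatorname{cap}(C)\geqslant p\,\mathbb E\log d(a)\geqslant p\,\mathbb E\log q+p^2\,\mathbb E\log\varphi\geqslant-p-30p^2.$$

Since $e^{-p}\geqslant1-p$, the lower bound in (7) follows, and the theorem is proved. □

We close with the semilocal setting of [1]. Write $A=A(x_0)$ and let $E_3$ contain the closed ball $U=U(x_0,r^*)$. Assume (3) with $w_1(t)=ht^p$, $0<p<1$, together with

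$$\|A^{-1}F'(x)-I\|\leqslant k<1\ \text{ on }U,\qquad\|A^{-1}(F(x_0)+Q(x_0))\|\leqslant\alpha,\qquad\alpha+h(r^*)^p\leqslant(1-k)r^*.$$

By the contraction principle, for $\|y\|\leqslant(1-k)r^*$ the equation $A^{-1}(F(x)-F(x_0))=y$ has a unique solution $x(y)\in U$. This solution is Lipschitz in $y$ with constant $1/(1-k)$. The map

$$y\mapsto-A^{-1}\bigl(F(x_0)+Q(x(y))\bigr)$$

sends the ball $\|y\|\leqslant(1-k)r^*$ into itself and has Hölder constant $h(1-k)^{-p}$. Its displacement at $y$ is the residual at $x(y)$. Part (d) therefore gives

$$\inf_{x\in U}\|A^{-1}(F(x)+Q(x))\|\leqslant c_p\Bigl(\frac{h}{(1-k)^p}\Bigr)^{1/(1-p)}. \tag{20}$$

In the other direction, take $F=A=I$, $x_0=0$ and $Q(x)=-\varepsilon T_0(x/\varepsilon)$, with $T_0$ from (17). The hypotheses hold with $k=0$, $\alpha=\varepsilon$, $h=\varepsilon^{1-p}$ and any sufficiently large $r^*$. Yet the residual is at least $\sigma h^{1/(1-p)}$ on the whole space. So no smallness condition on $\alpha$ and $h$ ensures that (1) is solvable, and the constant in (20) cannot be lowered by more than a factor $e$.

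Two questions remain open. We have no closed form for $c_p$. Also, the extremal equation in (b) is defined only on a convex set, and we do not know whether $c_p$ is still the exact constant when $Q$ is required to be defined on a ball, as in (20).
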